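# A Short Proof that Finding Options for Planning Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Jinnai et al. (2019) proved that it is NP-hard to find the fewest options with which value iteration converges in a prescribed number of passes, even in deterministic MDPs. They also proved that the problem is hard to approximate. We obtain these results from two short reductions. The first uses a graph itself as the MDP, with no added states. The second starts from 3-SAT and rules out an $n^{1-\delta}$-approximation unless P = NP. This strengthens the earlier $2^{\log^{1-\delta}n}$ bound and removes its dependence on the PCP theorem and parallel repetition. We also rederive the accompanying approximation guarantees, and show that they need a hypothesis on the initial value function.

## 1. Introduction

Planning in a Markov Decision Process (MDP) is slow when reward must be propagated over long distances. Options (Sutton et al., 1999) shorten these distances, because value iteration (VI) crosses a whole option in one backup. One would therefore like a small set of options that makes VI converge quickly.

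Jinnai et al. (2019) turned this goal into two optimization problems. MOMI minimizes the number of options for a given number of iterations, and MIMO does the reverse. Their main result is that both are NP-hard, even for deterministic MDPs. In quantitative form, it says that MOMI:

1. has no $2^{\log^{1-\delta}n}$-approximation for any $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}\log n})$;
2. is $\Omega(\log n)$-hard to approximate on deterministic MDPs, unless P = NP;
3. can be approximated within $O(n)$;
4. can be approximated within $O(\log n)$ on deterministic MDPs.

Their proof of NP-hardness and item 2 builds a four-layer MDP from set cover. It sorts the useful options into three types and exchanges two of the types for the third. Their proof of item 1 reduces from Min-Rep, whose hardness rests on the PCP theorem and parallel repetition.

We simplify both arguments. Neither of our two reductions classifies or exchanges options: to bound the size of a solution from below, *we look only at the states where its options start*.

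- **Theorem 1** gives NP-hardness and item 2. In a graph where every step earns the same reward, choosing options amounts to choosing a dominating set.
- **Theorem 2** gives item 1, with the larger factor $n^{1-\delta}$ and the weaker assumption P ≠ NP. The only hardness result it uses is that of 3-SAT.

The initial value function $V_0$ is part of the input to MOMI, and Theorem 2 lets it overestimate some values. The original hard instances have $V_0=0$. So that this special case is not lost, Appendix A proves item 1 for it as well, by a shortened form of the original Min-Rep argument.

Section 4 proves items 3 and 4 for pessimistic $V_0$, a hypothesis that the original analysis uses without stating it. Without that hypothesis, item 3 is false unless P = NP, and the original algorithm for item 4 loses its guarantee.

## 2. Background

We use the definitions of Jinnai et al. (2019).

### 2.1. Markov Decision Processes and Planning

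An MDP $\langle\mathcal S,\mathcal A,R,T,\gamma\rangle$ consists of finite sets of states and actions, nonnegative rewards, transition probabilities, and a discount factor $\gamma\in[0,1]$. Its optimal value function $V^*$ is assumed finite. We write $n=|\mathcal S|$. When constructing an MDP, we list only the distinct actions of each state. Repeating actions gives all states a common action set.

### 2.2. Options and Value Iteration

An *option* consists of a set of initiation states, a policy, and a termination condition. A *point option* has one initiation state, and stops exactly when it arrives at its one termination state.

A *move* is an action or an option. Given an option set $\mathcal O$ and an initial function $V_0$, VI computes

$$V_{i+1}(s)=\max_o\ \mathbb E\big[r_1+\gamma r_2+\dots+\gamma^{\tau-1}r_\tau+\gamma^\tau V_i(s_\tau)\ \big|\ s,o\big].\tag{1}$$

Here $o$ ranges over the moves available at $s$, and $\tau\ge1$ is the duration of the move. The last term is omitted when $\tau=\infty$. All options that we construct stop with probability one, so our results also hold if this is required.

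We call the expectation in (1) the *backup* of $o$. Thus $V_{i+1}(s)$ is at least the best backup of an action, with equality if no option starts at $s$.

> **Definition 1.** For a tolerance $\epsilon>0$, let $L_{\epsilon,V_0}(\mathcal O)$ be the first iteration from which $\|V_i-V^*\|_\infty<\epsilon$ holds permanently.

The update (1) is monotone and does not increase sup-norm distances. It also fixes $V^*$, since running an option cannot beat acting optimally. Two facts follow:

- $L_{\epsilon,V_0}(\mathcal O)\le\ell$ if and only if $\|V_\ell-V^*\|_\infty<\epsilon$.
- If $V_0\le V^*$, then $V_i\le V^*$ for all $i$.

## 3. Complexity Results

The two problems are as follows.

> **Definition 2** (MOMI). **Given** an MDP, $\epsilon$, $V_0$ and an iteration budget $\ell$, **return** a smallest set $\mathcal O$ of point options that is *feasible*, meaning $L_{\epsilon,V_0}(\mathcal O)\le\ell$.

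> **Definition 3** (MIMO). **Given** an MDP, $\epsilon$, $V_0$ and an option budget $k$, **return** a set $\mathcal O$ of at most $k$ point options for which $L_{\epsilon,V_0}(\mathcal O)$ is least.

A set of vertices *dominates* a graph if every vertex is in the set or adjacent to it. Deciding whether there is a dominating set of size at most $k$ is NP-complete (Garey & Johnson, 1979). For item 2 we use the same external result as the original proof, in its dominating-set form: for some $c>0$, approximating the minimum within $c\log n$ is NP-hard (Raz & Safra, 1997; see Lund & Yannakakis, 1994, for the equivalence with set cover).

**Theorem 1.** *Already for deterministic MDPs with $V_0=0$, both MOMI and MIMO are NP-hard, and MOMI is $\Omega(\log n)$-hard to approximate unless P = NP.*

*Proof.* Let $G$ be a graph. Components dominated by a single vertex can be solved and removed, so assume that every vertex has another at distance two.

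The MDP is $G$ itself. States are vertices, an action steps along an edge, every step pays 1, and $\gamma=\frac12$. Thus $V^*=2$. Take $V_0=0$, $\epsilon=\frac13$ and $\ell=2$.

If no option starts at $v$ or at a neighbor of $v$, then $V_2(v)=1+\frac12$, an error of $\frac12$. So the initiation states of any feasible set dominate $G$.

Conversely, at each vertex of a dominating set, start an option that walks two steps to a vertex at distance two. Every vertex can now take three steps in two moves. Hence $1+\frac12+\frac14\le V_2\le 2$, and these options are feasible.

So $k$ options suffice for convergence in two iterations exactly when $k$ vertices suffice to dominate $G$. Solutions translate in both directions without growing, which proves all three claims. ∎

*Remark.* The same proof works for undiscounted problems with a goal $g$. Set $\gamma=1$, and from one vertex $r$ of each component add a path $r\to r'\to b\to g$. Let only the step $b\to g$ pay 1. Use options that run to $g$, and count an option starting at $r'$ as starting at $r$.

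### 3.1. Inapproximability of MOMI

In a stochastic MDP, an overestimate and an underestimate can cancel. Adding an option can remove the underestimate and so spoil convergence. We use this to make two options mutually exclusive.

**Theorem 2.** *For every fixed $\delta\in(0,1)$, MOMI has no polynomial-time $n^{1-\delta}$-approximation unless P = NP.*

*Proof.* Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_m$ and $q$ clauses. For an integer $N$ chosen below, build the following MDP.

| State | Actions | $V_0$ |
|---|---|---|
| goal $g$ | stay at $g$ | 0 |
| $b$ | go to $g$, with reward 1 | 0 |
| each literal $x_i$, $\bar x_i$ | go to $b$ | 0 |
| $N$ copies of each clause | go to any chosen literal of the clause | 0 |
| $z_i$, for each variable | one action, going to $z_i$, $x_i$ or $\bar x_i$ with probability $\frac13$ each | 6 |

All other rewards are 0 and $\gamma=1$, so $V^*=1$ at every state except $g$. Take $\epsilon=\frac15$ and $\ell=2$. For any option set we have $V_1(z_i)\ge 6/3=2$, and therefore

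$$V_2(z_i)\ \ge\ \tfrac13\big(2+V_1(x_i)+V_1(\bar x_i)\big),\tag{2}$$

with equality if no option starts at $z_i$.

*If $\varphi$ is satisfiable, then $m$ options suffice.* Add an option from each true literal to $g$. Then $V_1$ is 1 at $b$ and at the true literals, and 0 at the false literals. Hence $V_2=1$ at $b$, at every literal, at every clause copy and, by (2), at every $z_i$. So $V_2=V^*$.

*If a feasible set has fewer than $N$ options, then $\varphi$ is satisfiable.* Call a literal $x$ *high* if $V_1(x)>\frac45$. Each clause has a copy $c$ at which no option starts. There

$$\tfrac45<V_2(c)=\max_{x\in c}V_1(x),$$

so every clause contains a high literal. If $x_i$ and $\bar x_i$ were both high, (2) would give $V_2(z_i)>\frac13(2+\frac85)=\frac65$, contradicting feasibility. We can therefore make all high literals true, and this satisfies $\varphi$.

The instance always has a feasible set: take options to $g$ from $x_1,\dots,x_m$ and from all clause copies. Now put $K=3m+q+2$ and $N=K^{\lceil2/\delta\rceil}$. Then $n\le KN$, so the construction has polynomial size, and

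$$m\,n^{1-\delta}<K^2N^{1-\delta}\le N.$$

An $n^{1-\delta}$-approximation thus returns fewer than $N$ options exactly when $\varphi$ is satisfiable. ∎

These instances have encoding length polynomial in $n$. So, for large $n$, the factor in item 1 is below $\sqrt n$, whether it is measured in states or in input size. Item 1 follows.

### 3.2. Generalizations of MOMI and MIMO

Jinnai et al. (2019) also study two variants of each problem. In the *gen* variant, options are selected from a given list and need not be point options. The *multi* variant further replaces the MDP by a distribution over MDPs and counts expected iterations. The proof of Theorem 1 shows that all four problems are NP-hard: list one two-step option per vertex, and concentrate the distribution on one MDP.

The next theorem records the two remaining lower bounds that their reductions establish.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}\log n})$, neither of the following has a polynomial-time $2^{\log^{1-\delta}n}$-approximation for any $\delta\in(0,1)$:*

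1. *MOMI with $V_0=0$;*
2. *$\mathrm{MOMI}_{gen}$ on deterministic MDPs with $V_0=0$.*

The proof is in Appendix A.

## 4. Approximation Algorithms

Following Jinnai et al. (2019), this section assumes an absorbing, zero-reward goal $g$ that optimal policies reach with probability one. We call $V_0$ *pessimistic* if $V_0\le V^*$ and $V_0(g)=0$. The function $V_0=0$ is an example. The algorithm below is essentially their A-MOMI, analyzed without its distance function.

**Theorem 4.** *For pessimistic $V_0$ and $\ell\ge1$, MOMI can be approximated within $n$, and within $1+\ln n$ if the MDP is deterministic. The running time is polynomial in the input size and $\ell$.*

*Proof.* Compute $V^*$ and a deterministic optimal policy by linear programming (Puterman, 1994). For $s\ne g$, let $o_s$ be the point option that follows this policy from $s$ to $g$.

For any option set we have $V_i\le V^*$ and $V_i(g)=0$. So the backup of $o_s$ is always $V^*(s)$, and no backup at $s$ is larger. Replace each option starting at $s\neq g$ by $o_s$, and discard those starting at $g$. By induction on $i$, this lowers no $V_i$, so it preserves feasibility.

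It therefore suffices to choose a set $C\subseteq\mathcal S\setminus\{g\}$ of initiation states. Write $V_i^C$ for the resulting iterates. If the empty set is feasible, return it. Otherwise the optimum is at least 1, and the feasible set $C=\mathcal S\setminus\{g\}$ is an $n$-approximation.

In a deterministic MDP, $V_\ell^C(s)$ is the best value of a sequence of $\ell$ moves from $s$, with terminal value $V_0$. Such a sequence contains at most one option, because afterwards it stays at $g$. Hence, for nonempty $C$,

$$V_\ell^C(s)=\max_{c\in C}V_\ell^{\{c\}}(s).$$

So $C$ is feasible exactly when the sets $X_c=\{s: V_\ell^{\{c\}}(s)>V^*(s)-\epsilon\}$, for $c\in C$, cover $\mathcal S$. Each $X_c$ takes one run of VI to compute. The greedy algorithm then finds a cover within $1+\ln n$ of the smallest (Chvátal, 1979). ∎

Some hypothesis on $V_0$ is needed, even in MDPs with a goal.

**Proposition 1.** *If $V_0$ is arbitrary, then:*

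1. *it is NP-hard to decide whether a MOMI instance has a feasible set, and to find one when it does;*
2. *in a deterministic MDP, using only options that end at $g$, as A-MOMI does, can cost a factor $\Omega(n)$.*

The proof is in Appendix B. We make no claim about other algorithms for deterministic MDPs with arbitrary $V_0$.

## 5. Related Work

The problems, and the statements of Theorems 1, 3 and 4 apart from the pessimism hypothesis, are essentially those of Jinnai et al. (2019). Their NP-hardness theorem also appears in Abel (2020). We know of no earlier proof other than theirs, and of no earlier polynomial inapproximability factor. We borrow two of their devices: a two-step path to the goal that one option can shortcut, and a random transition that tests two states at once. Ivanov et al. (2025) study a related objective, average planning time over many goals, using $k$-medians.

Dominating set is the classical source of hardness for $k$-center (Hsu & Nemhauser, 1979), and Jinnai et al. use asymmetric $k$-center to approximate MIMO. Theorem 1 adds the observation that discounting a constant reward makes every gadget unnecessary.

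Copying clauses to create a polynomial gap without PCPs is due to Irving (1991) and Halldórsson (1993), who used it for minimum independent dominating set. Theorem 2 follows their scheme. Its new ingredient is the state $z_i$, which enforces independence through the two-sided convergence test. Dann et al. (2018) also encode truth assignments in the values of literal states, for a different problem. Mann et al. (2015) showed that pessimistic initialization helps options accelerate approximate value iteration.

## 6. Conclusions

Choosing options for planning contains dominating set, with the graph itself as the MDP. With random transitions and an overestimating initial value function, options can also conflict, and 3-SAT then gives an $n^{1-\delta}$ gap directly. We leave open whether a polynomial gap holds when $V_0=0$.

## A. Appendix: Inapproximability with $V_0=0$

We prove Theorem 3 by shortening the two Min-Rep reductions of Jinnai et al. (2019).

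> **Definition 4** (Min-Rep). **Given** a bipartite graph $(A\cup B,E)$, an alphabet $\Sigma$, and a nonempty relation $\pi_e\subseteq\Sigma^2$ for each edge, **return** a smallest *cover*. A cover is a subset $C$ of $P=(A\cup B)\times\Sigma$ such that each edge $e=(u,v)$ has some $(a,a')\in\pi_e$ with $(u,a),(v,a')\in C$.

Kortsarz (2001) proved that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}\log n})$, Min-Rep instances of size $\nu$ have no polynomial-time $2^{\log^{1-\delta}\nu}$-approximation for any $\delta\in(0,1)$.

Both reductions below have size $\nu^{O(1)}$ and translate solutions in both directions without increasing their size. This suffices, since $\log^{1-\delta}(\nu^{O(1)})\le\log^{1-\delta/2}\nu$ for large $\nu$. Both use $V_0=0$, and take $g$, $b$, the rewards, $\gamma$, $\epsilon$ and $\ell$ from Theorem 2.

*Proof of Theorem 3.1.* Each pair in $P$ is a state with one action, leading to $b$. Each edge $e=(u,v)$ has $|P|$ copies as states. For each $(a,a')\in\pi_e$, each copy has an action leading to $(u,a)$ or $(v,a')$ with probability $\frac12$ each.

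Options to $g$ from the members of a cover give $V_2=V^*$.

Conversely, let $\mathcal O$ be feasible. If $|\mathcal O|\ge|P|$, use the cover $P$. Otherwise each edge has a copy at which no option starts. The two successors of some action of that copy then have average $V_1$ above $\frac45$. We have $V_1\le1$ everywhere, and $V_1=0$ at any pair where no option starts. So options start at both successors. Hence the pairs at which options start form a cover. ∎

*Proof of Theorem 3.2.* Create a state for each edge $e$, and states $e'_a$ and $e_a$ for each edge $e$ and each $a\in\Sigma$. Their actions are $e\to e'_a\to e_a\to b$ and $e'_a\to b$. The list contains an option for each pair in $P$:

- For $u\in A$, option $o_{u,a}$ starts at any edge $e$ incident to $u$ and walks to $e_a$.
- For $v\in B$, option $o_{v,a'}$ starts at any $e_a$ with $e$ incident to $v$ and $(a,a')\in\pi_e$, and walks to $g$.

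Every state other than an edge is within two actions of $g$, so $V_2=V^*$ there. At an edge $e=(u,v)$, the value $V_2(e)$ is 1 if two moves can reach $g$, and 0 otherwise. The only such sequences are $o_{u,a}$ followed by $o_{v,a'}$ with $(a,a')\in\pi_e$. So the options indexed by $C\subseteq P$ are feasible exactly when $C$ is a cover. ∎

## B. Appendix: The Need for Pessimism

*Proof of Proposition 1.1.* Take the instance of Theorem 2 with $N=1$. Change $V_0$ to $-1$ at the literals and to 8 at each $z_i$, which leaves (2) unchanged. For each clause $c$, add a state $y_c$ with $V_0(y_c)=6$. Its one action leads to $y_c$ or $c$ with probability $\frac12$ each. Then

$$V_2(y_c)\ge\tfrac12\big(3+V_1(c)\big),\tag{3}$$

with equality if no option starts at $y_c$.

If $\varphi$ is satisfiable, options from the true literals to $g$ give $V_1(c)=-1$ for every clause. So again $V_2=V^*$.

Conversely, take any feasible set. At a literal, $V_1$ is 0 or 1, because each move either stops at $b$ or collects the reward. At a clause $c$, inequality (3) forces $V_1(c)<-\frac35$.

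Consider a move that attains $V_2(c)>\frac45$. Its backup in the first iteration is negative, so it stops at a literal $x$ of $c$ with some probability $p>0$. With the remaining probability it collects the reward and never stops. Its first two backups therefore satisfy

$$1-2p<-\tfrac35\qquad\text{and}\qquad pV_1(x)+1-p>\tfrac45.$$

The first inequality gives $p>\frac45$, and the second then gives $V_1(x)=1$. So every clause has a high literal. As in Theorem 2, inequality (2) shows that the high literals yield a satisfying assignment. ∎

*Proof of Proposition 1.2.* For $j=1,\dots,N$, take the two paths

$$c_j\to c'_j\to b\to g\qquad\text{and}\qquad c_j\to u\to u'\to h\to g,$$

where states without an index are shared. The only reward is 4, on $b\to g$. Let $\gamma=1$, $\epsilon=3$ and $\ell=2$, and let $V_0$ be 0 except that $V_0(h)=2$.

A single option from $u$ to $h$ gives $V_2=2$ at $u$ and at each $c_j$, and $V_2=V^*$ elsewhere. Every error is at most 2, so this option alone is feasible.

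If all options end at $g$, then $V_1(u)=0$. So $V_2(c_j)=0$, an error of 4, unless an option starts at $c_j$ or $c'_j$. At least $N=(n-5)/2$ such options are therefore needed. ∎
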